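# Zero-Error Two-Server Private Information Retrieval for Quantum Messages at Constant Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum private information retrieval (QPIR) for quantum messages, a user obtains one of $\mathsf f$ states of dimension $d$ while hiding its index. We study one-round protocols with classical queries, fixed-length answers, and two entangled servers that know the descriptions of the states. Song and Hayashi gave a symmetric protocol for pure states with average download $4d^d\log d$ qubits, and later reduced the download to a polynomial in $d$. We show that the optimal zero-error download is $\Theta(\log d)$, uniformly in $\mathsf f\ge2$. First, we prove that every zero-error protocol downloads at least $\frac43\log d-1$ qubits, however much entanglement the servers share. Second, we construct a zero-error symmetric protocol for all mixed states with download $4\lceil\log d\rceil$ qubits, upload $2\mathsf f$ bits, and $O(\mathsf fd^2)$ ebits. The zero-error capacity therefore lies between $1/4$ and $3/4$, whereas it is $1$ for classical messages. Third, if error $\varepsilon$ is allowed, then $3\log d+O(\log(1/\varepsilon))$ qubits and $2\log d+O(\mathsf f/\varepsilon^3)$ ebits suffice.

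## I. Introduction

### A. Backgrounds: PIR with two entangled servers

*1) PIR for classical messages.* Private information retrieval (PIR) lets a user read one of $\mathsf f$ messages while each server remains ignorant of the choice [1]. It is symmetric if the user learns nothing about the other messages. The rate of a protocol is the size of one message divided by the download, and the capacity is the best rate for long messages. Song and Hayashi [2] proved that two entangled servers achieve rate $1$ for classical messages, symmetrically and with zero error.

*2) PIR for quantum messages.* Song and Hayashi [3] introduced QPIR for quantum messages, and the one-server case was developed further in [4]. In the *visible* setting, the servers hold classical descriptions of the states. For this setting, [3] gave a two-server symmetric QPIR (QSPIR) protocol for pure qudit states. It is repeated until it succeeds and downloads $4d^d\log d$ qubits on average. That paper asked for more efficient qudit protocols and for protocols for mixed states.

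Hayashi and Song [5] reported a deterministic protocol for real pure states with download $2(d-1)$. For mixed states, their protocol downloads $O(d^2\log(1/\varepsilon))$ qubits and fails with probability $\varepsilon$. Their deterministic protocol for complex pure states takes two rounds, downloads $2(d-1)+4\log d$ qubits, and is insecure against a dishonest server. All these costs are exponential in the message length $\log d$.

Logarithmic download was known for states described by commuting unitaries, such as phase states [3], [5]. The one-query state synthesis algorithms of [6], [7] approximate arbitrary states from phase states. They reduce the error by using more and more copies, so this route does not give a positive rate as the error vanishes.

### B. Contribution: optimal order of the download

Our results are compared with the earlier ones in Table I.

**Table I. Two-server protocols in the visible setting.** Here $n=\lceil\log d\rceil$. Each protocol uploads $2\mathsf f$ bits.

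| Messages | Error | Download (qubits) | Entanglement (ebits) | Ref. |
|---|---|---|---|---|
| Pure | Repeat until success | $4d^d\log d$ on average | $2d^d\log d$ on average | [3] |
| Real pure | $0$ | $2(d-1)$ | $d-1$ | [5] |
| Mixed | $\varepsilon$ | $O(d^2\log(1/\varepsilon))$ | $O(d^2\log(1/\varepsilon))$ | [5] |
| Real pure, $d\ge3$ | $0$ | $2n$ | $O(\mathsf fd)$ | Theorem 2 |
| Mixed | $0$ | $4n$ | $O(\mathsf fd^2)$ | Theorem 3 |
| Mixed | $\varepsilon$ | $3n+O(\log(1/\varepsilon))$ | $2n+O(\mathsf f/\varepsilon^3)$ | Theorem 4 |
| Pure (lower bound) | $0$ | at least $\frac43\log d-1$ | Any | Theorem 1 |

*1) Impossibility of rate one.* Our first result bounds the zero-error capacity of one-round protocols by $3/4$. It holds for any length of the classical queries and does not assume server secrecy.

If the two answers were the shares of an ordinary quantum secret sharing scheme, the share-size bound [8] would apply. Servers that know the description, however, can encode a state nonlinearly. We differentiate the encoding with respect to the message. This produces a linear encoding of a large subspace, to which entropic inequalities apply.

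*2) Zero-error protocols at constant rate.* Our second result is a deterministic QSPIR protocol of asymptotic rate $1/4$ for all states, and of rate $1/2$ for real pure states. It uses the same queries as [3], and its download is within a factor $3+o(1)$ of the optimum.

The idea is as follows. The queries of [1] cancel unwanted messages only if the operations encoding different messages commute. We obtain commutativity by giving each message its own entangled register, which is never downloaded. A small common register controls operations on all of these registers. After the cancellation, the small register forms two shares of a three-share code for the target state, and the third share stays with the servers. Two shares suffice for decoding.

Writing the third share requires a unitary that depends linearly on a unit vector. For real vectors, anticommuting matrices provide one. This device goes back to Tsirelson [9]. Zhu [10] used it to mask real states, which is impossible for complex states [11]. Lalonde [12] used Clifford algebras for exact remote preparation of real states. The masked state of [10] occupies about $d$ qubits, whereas our servers transmit only $O(\log d)$. Our decoding is of the same kind as in the secret sharing scheme of [13].

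*3) Protocol with small error and little entanglement.* Lastly, allowing a small error raises the rate to $1/3$ and makes the entanglement logarithmic in $d$.

Section II collects the tools. Section III defines the model and proves the lower bound, Section IV constructs the protocols, and Section V concludes.

## II. Preliminaries

Logarithms are to base two, and all systems are finite-dimensional. We write $|A|$ for the dimension of $A$, $\mathrm L(A)$ for its space of operators, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For a $D\times D$ matrix $\mathsf M=(m_{st})$, let
$$|\mathsf M\rangle\!\rangle=D^{-1/2}\sum_{s,t}m_{st}|s\rangle|t\rangle .$$
Then $|\mathsf I\rangle\!\rangle$ consists of $\log D$ ebits, and $(\mathsf U\otimes\bar{\mathsf V})|\mathsf I\rangle\!\rangle=|\mathsf U\mathsf V^\dagger\rangle\!\rangle$. For the Hermitian Pauli operators $\mathsf P_s$ on $n$ qubits, with $\mathsf P_0=\mathsf I$, the $4^n$ vectors $|\mathsf P_s\rangle\!\rangle$ form an orthonormal basis.

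For even $M$, the Jordan–Wigner construction gives Hermitian matrices $\gamma_1,\dots,\gamma_M$ on $M/2$ qubits with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}\mathsf I$. Put $\gamma(w)=\sum_jw_j\gamma_j$. The anticommutation relations imply two properties.

(a) If $w\in\mathbb R^M$ is a unit vector, then $\gamma(w)$ is Hermitian and $\gamma(w)^2=\mathsf I$.

(b) The linear map $\Gamma:|w\rangle\mapsto|\gamma(w)\rangle\!\rangle$ is an isometry on $\mathbb C^M$.

The next proposition rests on the bound on maximal correlation in [14]. We include a proof.

**Proposition 1.** *Let $\rho_{RA}$ be a state with $\rho_R=\mathsf I/|R|$. If $\rho_{RA}\in\mathrm L(R)\otimes\mathcal V$ for a subspace $\mathcal V\subset\mathrm L(A)$, then $I(R;A)\le\log\dim\mathcal V$.*

*Proof.* Restrict $A$ to the support of $\rho_A$, and put $\mathsf Z=\sqrt{|R|}\,\rho_{RA}(\mathsf I\otimes\rho_A^{-1/2})$. Apply the Cauchy–Schwarz inequality $|\operatorname{Tr}\rho\mathsf F\mathsf G|^2\le\operatorname{Tr}(\rho\mathsf F\mathsf F^\dagger)\operatorname{Tr}(\rho\mathsf G^\dagger\mathsf G)$ with $\mathsf F=\mathsf I\otimes\rho_A^{-1/2}\mathsf Y$ and $\mathsf G=\mathsf X\otimes\mathsf I$. It gives
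$$|\operatorname{Tr}\mathsf Z(\mathsf X\otimes\mathsf Y)|\le\|\mathsf X\|_2\|\mathsf Y\|_2 .$$
Thus the operator Schmidt coefficients of $\mathsf Z$ are at most $1$. At most $\dim\mathcal V$ of them are nonzero, so
$$\operatorname{Tr}\rho_{RA}^2(\rho_R\otimes\rho_A)^{-1}=\|\mathsf Z\|_2^2\le\dim\mathcal V .$$
The claim follows from $D(\rho\|\sigma)\le\log\operatorname{Tr}\rho^2\sigma^{-1}$, which is Jensen's inequality applied in the eigenbases of $\rho$ and $\sigma$. ∎

We also use two standard results. A set is semialgebraic if it is a finite Boolean combination of sets defined by real polynomial inequalities.

**Proposition 2** (Definable choice and smooth cell decomposition [15, Chs. 6, 7]). *Let $Z\subset\mathbb R^a\times\mathbb R^b$ be a semialgebraic set whose projection to $\mathbb R^a$ has nonempty interior. Then $Z$ contains the graph of a $C^2$ map defined on a nonempty open subset of $\mathbb R^a$.*

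**Proposition 3** ([16, Theorem 5.17]). *There is a constant $c>0$ with the following property. If $N\ge4$, $\mathsf O$ is Haar distributed on $\mathrm{SO}(N)$, and $g$ is $L$-Lipschitz for $\|\cdot\|_2$, then $\Pr[g(\mathsf O)\le\mathbb Eg-t]\le e^{-cNt^2/L^2}$ for all $t>0$.*

## III. Lower Bound for Zero-Error Two-Server QPIR

Let $\mathsf f,d\ge2$, and let $\mathcal P$ be a set of states on $Y=\mathbb C^d$. Two non-communicating servers know the description of $\boldsymbol\rho=(\rho_1,\dots,\rho_{\mathsf f})\in\mathcal P^{\mathsf f}$. The user has a target index $k$ and shares no entanglement with the servers. A QPIR protocol for $\mathcal P$ has four steps.

1. **Query:** The user draws a pair $(q,q')$ from a distribution $p_k$ on a finite set. Server 1 receives $q$, and Server 2 receives $q'$.
2. **Entanglement Sharing:** The servers hold a fixed bipartite state.
3. **Answer:** Server 1 applies to its part a channel depending on $(\boldsymbol\rho,q)$ and sends the output $A$. Server 2 applies a channel depending on $(\boldsymbol\rho,q')$ and sends the output $B$. The systems $A$ and $B$ are fixed.
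4. **Reconstruction:** The user applies a channel from $A\otimes B$ to $Y$ depending on $(k,q,q')$.

We consider the following conditions.

- **Correctness:** The protocol has error at most $\varepsilon$ if, for all $k$ and $\boldsymbol\rho$, the output averaged over the queries is within trace distance $\varepsilon$ of $\rho_k$.
- **User secrecy:** Neither marginal of $p_k$ depends on $k$.
- **Server secrecy:** For each pair in the support of $p_k$, the state on $A\otimes B$ depends on $\boldsymbol\rho$ only through $\rho_k$.

User secrecy is always required. A QSPIR protocol also satisfies server secrecy, which, as in [3], concerns correctly formed queries. The download is $\log|A|+\log|B|$.

**Theorem 1.** *Every zero-error QPIR protocol of the above form for all pure states on $\mathbb C^d$ satisfies*
$$\log|A|+\log|B|\ \ge\ \tfrac43\log d-\tfrac13\log5 .$$

Fix such a protocol and put $\mu=|A||B|/d$. We must show that $d\le5\mu^3$. For an isometry $\Lambda:A\otimes B\to Y\otimes E$ and a nonzero vector $\psi\in Y$, define
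$$S_\Lambda(\psi)=\{w\in A\otimes B:\ \Lambda w\in\psi\otimes E\}.$$
If the channel $\operatorname{Tr}_E\Lambda(\cdot)\Lambda^\dagger$ maps a state to the pure state along $\psi$, then that state is supported on $S_\Lambda(\psi)$. Orthogonal vectors give orthogonal subspaces. Hence an orthonormal basis $e_1,\dots,e_d$ of $Y$ satisfies
$$\sum_{i=1}^d\dim S_\Lambda(e_i)\le d\mu. \tag{1}$$

We prepare two lemmas. The first confines the marginals of the answers to small operator spaces.

**Lemma 1.** *There are an isometry $\Lambda$ and complex subspaces $\mathcal S_A\subset\mathrm L(A)$ and $\mathcal S_B\subset\mathrm L(B)$, with $\dim\mathcal S_A+\dim\mathcal S_B\le4\mu^2$, such that the following holds. For every $\psi\ne0$, some state $\sigma$ supported on $S_\Lambda(\psi)$ satisfies $\operatorname{Tr}_B\sigma\in\mathcal S_A$ and $\operatorname{Tr}_A\sigma\in\mathcal S_B$.*

*Proof.* Take $(q,q')$ in the support of $p_1$. By user secrecy, there are $r$ and $r'$ such that $(q,r')$ and $(r,q')$ are in the support of $p_2$. Let $\Lambda,\Lambda',\Lambda''$ be Stinespring isometries of the decoders for $(1,q,q')$, $(2,q,r')$, and $(2,r,q')$. Pure states are extreme points, so each of these decoders outputs its pure target exactly.

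By (1), there is an index $i$ such that $S'=S_{\Lambda'}(e_i)$ and $S''=S_{\Lambda''}(e_i)$ satisfy $\dim S'+\dim S''\le2\mu$. Put
$$\mathcal S_A=\operatorname{Tr}_B\mathrm L(S'),\qquad\mathcal S_B=\operatorname{Tr}_A\mathrm L(S'').$$
Their dimensions sum to at most $4\mu^2$.

Let the first message be $\psi/\|\psi\|$ and let all other messages be $e_i$. Denote by $\sigma,\sigma',\sigma''$ the states of the answers for the three query pairs. They are supported on $S_\Lambda(\psi)$, $S'$, and $S''$, respectively. The channel of one server does not affect the marginal of the other. Therefore $\operatorname{Tr}_B\sigma=\operatorname{Tr}_B\sigma'\in\mathcal S_A$ and $\operatorname{Tr}_A\sigma=\operatorname{Tr}_A\sigma''\in\mathcal S_B$. ∎

The second lemma replaces this possibly nonlinear encoding by a linear one.

**Lemma 2.** *There are a system $C$ of dimension $m$ with $1\le m\le\mu$, a subspace $\mathcal L\subset A\otimes B\otimes C$, and subspaces $\mathcal V_A\subset\mathrm L(A)$ and $\mathcal V_B\subset\mathrm L(B)$ such that*
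$$\dim\mathcal L\ge d-1-m^2,\qquad\dim\mathcal V_A+\dim\mathcal V_B\le6\mu^2,$$
*and, for all $w,w'\in\mathcal L$,*
$$\operatorname{Tr}_{BC}|w\rangle\langle w'|\in\mathcal V_A,\qquad\operatorname{Tr}_{AC}|w\rangle\langle w'|\in\mathcal V_B. \tag{2}$$

*Proof.* We first choose a smooth parameterization. Let $m=\min_{\psi\ne0}\dim S_\Lambda(\psi)$. Lemma 1 gives $m\ge1$, and (1) gives $m\le\mu$.

The space $S_\Lambda(\psi)$ is the kernel of the map $((\psi\wedge\cdot)\otimes\mathsf I_E)\Lambda$, whose matrix entries are linear in $\psi$. The maximal rank of this map is $|A||B|-m$. Choose a minor of that size which is not identically zero. Let $U$ be the open set of nonzero $\psi$ at which it does not vanish. Cramer's rule gives an $|A||B|\times m$ matrix $\mathsf G(\psi)$, rational and holomorphic on $U$, whose columns form a basis of $S_\Lambda(\psi)$.

By Lemma 1, for each $\psi\in U$ there is a nonzero positive semidefinite $m\times m$ matrix $\tau$ with
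$$\operatorname{Tr}_B\mathsf G(\psi)\tau\mathsf G(\psi)^\dagger\in\mathcal S_A,\qquad
\operatorname{Tr}_A\mathsf G(\psi)\tau\mathsf G(\psi)^\dagger\in\mathcal S_B. \tag{3}$$
The set of these pairs $(\psi,\tau)$ is semialgebraic. By Proposition 2, we can choose $\tau=\tau(\psi)$ to be $C^2$ near some $\psi_0\in U$. This step needs no regularity of the servers' channels.

Next, we differentiate (3). For $\delta\in\mathbb C^d$, write
$$\partial_\delta=\sum_i\delta_i\frac{\partial}{\partial\psi_i},\qquad\bar\partial_\delta=\sum_i\bar\delta_i\frac{\partial}{\partial\bar\psi_i}.$$
Put $\mathsf G_0=\mathsf G(\psi_0)$, $\tau_0=\tau(\psi_0)$, and $\mathsf G_\delta=\partial_\delta\mathsf G(\psi_0)$. The complex subspace
$$\mathcal T=\{\delta:\ \langle\psi_0|\delta\rangle=0,\ \partial_\delta\tau(\psi_0)=0\}$$
has dimension at least $d-1-m^2$. Since $\tau$ is Hermitian, $\bar\partial_\delta\tau=(\partial_\delta\tau)^\dagger$ also vanishes at $\psi_0$ for $\delta\in\mathcal T$. Since $\mathsf G$ is holomorphic, the product rule at $\psi_0$ gives
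$$\partial_\delta\bar\partial_{\delta'}(\mathsf G\tau\mathsf G^\dagger)
=\mathsf G_\delta\tau_0\mathsf G_{\delta'}^\dagger+\mathsf G_0(\partial_\delta\bar\partial_{\delta'}\tau)\mathsf G_0^\dagger
\qquad(\delta,\delta'\in\mathcal T). \tag{4}$$
By (3), the two partial traces of the left-hand side lie in $\mathcal S_A$ and $\mathcal S_B$. Define
$$\mathcal V_A=\mathcal S_A+\operatorname{Tr}_B\mathrm L(S_\Lambda(\psi_0)),\qquad
\mathcal V_B=\mathcal S_B+\operatorname{Tr}_A\mathrm L(S_\Lambda(\psi_0)).$$
Their dimensions sum to at most $4\mu^2+2m^2\le6\mu^2$.

Let $C=\mathbb C^m$, and let $w_\delta\in A\otimes B\otimes C$ be the vector whose coefficients are the entries of $\mathsf G_\delta\tau_0^{1/2}$. Then $\operatorname{Tr}_C|w_\delta\rangle\langle w_{\delta'}|=\mathsf G_\delta\tau_0\mathsf G_{\delta'}^\dagger$. By (4), the subspace $\mathcal L=\{w_\delta:\delta\in\mathcal T\}$ satisfies (2).

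It remains to show that $\delta\mapsto w_\delta$ is injective on $\mathcal T$. By the definition of $S_\Lambda$,
$$\Lambda\mathsf G(\psi)\tau_0^{1/2}=\psi\otimes\eta(\psi)$$
for some matrix $\eta(\psi)$. This matrix is holomorphic near $\psi_0$, as one sees by applying $\langle\psi_0|$ and dividing by $\langle\psi_0|\psi\rangle$. Moreover, $\eta(\psi_0)\ne0$ because $\Lambda$ and $\mathsf G_0$ are injective. Differentiating gives
$$\Lambda\mathsf G_\delta\tau_0^{1/2}=\delta\otimes\eta(\psi_0)+\psi_0\otimes\partial_\delta\eta(\psi_0),$$
which is nonzero for every nonzero $\delta$ orthogonal to $\psi_0$. ∎

*Proof of Theorem 1.* Let $d'=\dim\mathcal L$. We claim that $d'\le3\mu^3$, and may assume $d'\ge1$. Take a maximally entangled state between $\mathcal L$ and a reference system $R$ of dimension $d'$. The state on $RABC$ is pure, so
$$\begin{aligned}
2\log d'&=I(R;A)+I(R;BC)\\
&\le I(R;A)+I(R;B)+2\log m\\
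&\le\log\dim\mathcal V_A+\log\dim\mathcal V_B+2\log m .
\end{aligned}$$
The second line uses $I(R;C|B)\le2\log|C|$. The third uses (2) and Proposition 1. The arithmetic–geometric mean inequality now gives $d'\le3\mu^2m\le3\mu^3$. Since $\mu\ge1$,
$$d\le d'+m^2+1\le5\mu^3 .$$
Hence $|A||B|=d\mu\ge d^{4/3}/5^{1/3}$. ∎

## IV. Two-Server Symmetric QPIR Protocols at Constant Rate

### A. Main theorems

All protocols in this section have the form defined in Section III and upload $2\mathsf f$ bits. Let $n=\lceil\log d\rceil$.

**Theorem 2.** *For $d\ge3$, there is a zero-error QSPIR protocol for real pure states on $\mathbb C^d$ with a download of $2n$ qubits and $2n+\mathsf f\,2^{n-1}$ ebits of prior entanglement.*

**Theorem 3.** *For $d\ge2$, there is a zero-error QSPIR protocol for all mixed states on $\mathbb C^d$ with a download of $4n$ qubits and $4n+\mathsf f\,2^{2n-1}$ ebits of prior entanglement.*

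**Theorem 4.** *For $d\ge2$ and $0<\varepsilon\le1/2$, there is a QSPIR protocol for all mixed states on $\mathbb C^d$ with error at most $\varepsilon$, a download of $3n+O(\log(1/\varepsilon))$ qubits, and $2n+O(\mathsf f/\varepsilon^3)$ ebits. For real pure states, $\frac32n+O(\log(1/\varepsilon))$ qubits and $n+O(\mathsf f/\varepsilon^3)$ ebits suffice.*

Let $\mathrm{DC}(\mathsf f,d)$ be the least download of a zero-error protocol for all states on $\mathbb C^d$. Define the zero-error capacity by
$$C_0(\mathsf f)=\limsup_{d\to\infty}\frac{\log d}{\mathrm{DC}(\mathsf f,d)}.$$
Theorems 1 and 3 give the following corollary.

**Corollary 1.** *For all $\mathsf f,d\ge2$, with or without server secrecy,*
$$\tfrac43\log d-1\le\mathrm{DC}(\mathsf f,d)\le4\lceil\log d\rceil,\qquad\tfrac14\le C_0(\mathsf f)\le\tfrac34 .$$

By embedding the messages into $n$ qubits, we assume $d=2^n$ from now on.

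### B. Common subprotocol

Let $\mathcal X$ be a finite set and let $M$ be even. Suppose that the $\ell$-th message determines a family of unit vectors $w_{\ell,x}\in\mathbb R^M$ indexed by $x\in\mathcal X$.

**Protocol 1** (Selection of one family).

1. **Query:** The user picks $q\in\{0,1\}^{\mathsf f}$ uniformly and obtains $q'$ by flipping its $k$-th bit.
2. **Entanglement Sharing:** The servers share $|\mathcal X|^{-1/2}\sum_x|x\rangle|x\rangle$ on $X\otimes X'$. For each $\ell$, they also share $M/2$ ebits on $K_\ell\otimes K_\ell'$. Server 2 holds the primed systems.
3. **Encoding:** Servers 1 and 2 apply, respectively,
$$\sum_x|x\rangle\langle x|\otimes\bigotimes_{\ell=1}^{\mathsf f}\gamma(w_{\ell,x})^{q_\ell},\qquad
\sum_x|x\rangle\langle x|\otimes\bigotimes_{\ell=1}^{\mathsf f}\overline{\gamma(w_{\ell,x})}^{\,q'_\ell}.$$
These operators are unitary by (a). ∎

**Lemma 3.** *After Protocol 1, each $K_\ell\otimes K_\ell'$ with $\ell\ne k$ is in the state $|\mathsf I\rangle\!\rangle$. The state on $X\otimes X'\otimes K_k\otimes K_k'$ is*
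$$\frac1{\sqrt{|\mathcal X|}}\sum_x|x\rangle|x\rangle\otimes\Gamma|w_{k,x}\rangle . \tag{5}$$

*Proof.* Consider the term $|x\rangle|x\rangle$ of the shared state. By (a), the system $K_\ell\otimes K_\ell'$ ends in the state $|\gamma(w_{\ell,x})^{q_\ell\oplus q'_\ell}\rangle\!\rangle$. The exponent is $1$ for $\ell=k$ and $0$ otherwise. ∎

In the protocols below, the answers are obtained from $X$ and $X'$ by fixed local operations. This settles secrecy for all of them. User secrecy holds because each query is uniform. Server secrecy holds because, by (5), the state on $X\otimes X'$ depends only on the $k$-th message.

### C. QSPIR protocol for real pure states

Let $n\ge2$. Label the computational basis by the field $\mathbb F=\mathbb F_{2^n}$, and fix $\alpha\in\mathbb F\setminus\{0,1\}$. Let $\chi(s)=(-1)^{\operatorname{tr}s}$, where $\operatorname{tr}$ is the field trace to $\mathbb F_2$. The Fourier transform is $\mathsf H|b\rangle=d^{-1/2}\sum_c\chi(bc)|c\rangle$.

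**Protocol 2** (Real pure states). The messages are $|v_\ell\rangle=\sum_sv_{\ell,s}|s\rangle$ with real $v_{\ell,s}$.

1. **Selection:** The parties run Protocol 1 with $\mathcal X=\mathbb F^2$, $M=d$, and the real unit vectors
$$|w_{\ell,(a,b)}\rangle=\sum_{s}v_{\ell,s}\,\chi(bs)\,|s+a\rangle .$$
2. **Answer:** Each server applies $\mathsf H$ to the second qudit of its register $X$ or $X'$. They then apply
$$\text{Server 1: }|a,c\rangle\mapsto|c+\alpha a\rangle_A|c\rangle_E,\qquad
\text{Server 2: }|a,c\rangle\mapsto|c+\alpha a\rangle_B|c+a\rangle_{E'} .$$
These maps permute the basis because $\alpha\ne0,1$. The servers send $A$ and $B$.
3. **Reconstruction:** The user applies the basis permutation
$$|y\rangle_A|z\rangle_B\mapsto|y+z\rangle_Y\,|y+\alpha(y+z)\rangle_J$$
and outputs $Y$. ∎

The following analysis proves Theorem 2.

**Correctness.** By Lemma 3, the state after Step 1 is
$$\frac1d\sum_{s,a,b}v_{k,s}\,\chi(bs)\,|a,b\rangle|a,b\rangle\,\Gamma|s+a\rangle .$$
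The sum $\sum_b\chi(b(s+c+c'))$ equals $d$ if $c'=c+s$ and vanishes otherwise. Hence the two Fourier transforms give
$$\frac1d\sum_{s,a,c}v_{k,s}\,|a,c\rangle|a,c+s\rangle\,\Gamma|s+a\rangle .$$
At the end of Step 2, the state is
$$\frac1d\sum_{s,a,c}v_{k,s}\,|c+\alpha a\rangle_A|c+\alpha a+s\rangle_B|c\rangle_E|c+s+a\rangle_{E'}\,\Gamma|s+a\rangle .$$
The user's permutation writes $s$ in $Y$ and $c+\alpha(s+a)$ in $J$. Substituting $j=s+a$, we obtain the product state
$$|v_k\rangle_Y\otimes\frac1d\sum_{c,j}|c+\alpha j\rangle_J|c\rangle_E|c+j\rangle_{E'}\,\Gamma|j\rangle . \tag{6}$$
The output is therefore exactly $|v_k\rangle$ for every query pair.

**Secrecy.** Both conditions were verified in Section IV-B. In addition, $J$ is completely mixed in (6), so the answers are equivalent to a single copy of $|v_k\rangle$.

**Communication complexity.** Each server sends $n$ qubits. The servers share $2n$ ebits on $X\otimes X'$ and $d/2$ ebits for each message.

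**Remark 1** (Optimality among Clifford decoders). The decoder of Protocol 2 is a CNOT circuit. Consider any zero-error QSPIR protocol for real pure $n$-qubit states whose decoders apply a Clifford unitary to the answers and then discard qubits. Such a protocol downloads at least $2n-2$ qubits, so Protocol 2 is optimal in this class up to two qubits.

To see this, fix a query pair for $k=1$. Each output Pauli operator $\mathsf P$ pulls back to a product $\pm a(\mathsf P)\otimes b(\mathsf P)$ of Pauli operators, where $a$ and $b$ are $\mathbb F_2$-linear modulo phases. The marginal on $A$ also occurs in a run with $k=2$, so by server secrecy it does not depend on $v_1$.

If $b(\mathsf P)=\mathsf I$, then $\langle v_1|\mathsf P|v_1\rangle$ is therefore constant on real unit vectors. This forces $\mathsf P$ to be the identity or to have an odd number of Pauli-$\mathsf Y$ factors. The parity of that number is a quadratic form over $\mathbb F_2$, and such a form has a nontrivial zero on every three-dimensional space. Thus $\dim\ker b\le2$, and $B$ has at least $n-1$ qubits. The same argument applies to $A$.

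### D. QSPIR protocol for mixed states

Hermitian matrices form a real vector space. We use this to represent a state $\rho$ on $n$ qubits by the real vector
$$|v(\rho)\rangle=\frac1{\sqrt d}\sum_s\operatorname{Tr}(\mathsf P_s\sqrt\rho)\,|s\rangle$$
on $2n$ qubits. Let $\mathsf B$ be the unitary $|s\rangle\mapsto|\mathsf P_s\rangle\!\rangle$. The expansion $\sqrt\rho=d^{-1}\sum_s\operatorname{Tr}(\mathsf P_s\sqrt\rho)\mathsf P_s$ gives
$$\mathsf B|v(\rho)\rangle=\sum_{i,j}(\sqrt\rho)_{ij}|i\rangle|j\rangle . \tag{7}$$
This is a unit vector whose first marginal is $\rho$.

**Protocol 3** (Mixed states).

1. **Retrieval:** The parties run Protocol 2 on $2n$ qubits with the messages $|v(\rho_1)\rangle,\dots,|v(\rho_{\mathsf f})\rangle$.
2. **Reconstruction:** The user applies $\mathsf B$ to the retrieved state and outputs the first $n$ qubits. ∎

The following analysis proves Theorem 3.

**Correctness.** Protocol 2 applies because $2n\ge2$. By (6) and (7), the output is $\rho_k$.

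**Secrecy.** Both conditions are inherited from Protocol 2. The answers are equivalent to one copy of the purification (7) of $\rho_k$. For a pure message, this is $|\psi_k\rangle|\bar\psi_k\rangle$.

**Communication complexity.** The costs are those of Protocol 2 with $n$ replaced by $2n$.

### E. QSPIR protocol with small error

We first treat real pure states of dimension $D\ge2$, where $D$ is a power of two. Protocol 2 takes $M=D$ so that all the vectors $w_{\ell,x}$ have exactly the same length. If approximately equal lengths suffice, then $M$ can be independent of $D$.

Let $N=DM$, and let $\mathsf O$ be an orthogonal matrix on $\mathbb R^D\otimes\mathbb R^M=\mathbb R^N$. For a unit vector $v\in\mathbb R^D$, define $u_x(v)\in\mathbb R^M$ and $g(\mathsf O,v)$ by
$$(\mathsf O\otimes\mathsf I_M)\,|v\rangle|\mathsf I_M\rangle\!\rangle=\sum_{x=1}^N|x\rangle|u_x(v)\rangle,\qquad
g(\mathsf O,v)=\frac1{\sqrt N}\sum_x\|u_x(v)\| . \tag{8}$$
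The next lemma is a real version of the metric uncertainty relations of [17], and its proof is the usual concentration argument.

**Lemma 4.** *There is a constant $c_1\ge3$ with the following property. If $0<\delta<1$ and $M\ge c_1\delta^{-3/2}$, then some $\mathsf O$ satisfies $g(\mathsf O,v)\ge1-\delta$ for all unit vectors $v\in\mathbb R^D$.*

*Proof.* Fix $v$, and let $\mathsf O$ be Haar distributed on $\mathrm{SO}(N)$. Then $\sqrt M\,u_x(v)$ is distributed as the first $M$ coordinates of a uniform unit vector in $\mathbb R^N$. Hence $\xi=N\|u_x(v)\|^2$ satisfies
$$\mathbb E\xi=1,\qquad\mathbb E\xi^2=\frac{N(M+2)}{M(N+2)}\le1+\frac2M .$$
By Hölder's inequality,
$$\mathbb Eg=\mathbb E\sqrt\xi\ge(\mathbb E\xi^2)^{-1/2}\ge1-1/M\ge1-\delta/3 .$$

By the Cauchy–Schwarz inequality, $g$ is a $1$-Lipschitz function of the vector in (8). It is therefore $M^{-1/2}$-Lipschitz in $\mathsf O$ and $1$-Lipschitz in $v$.

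Take a $\delta/3$-net of the unit sphere with at most $(9/\delta)^D$ points. By Proposition 3, the probability that $g\le1-2\delta/3$ at some net point is at most
$$(9/\delta)^D\exp(-cDM^2\delta^2/9).$$
This is less than $1$ if $cc_1^2\ge81$. Any $\mathsf O$ outside this event satisfies the claim. ∎

Put $\delta=\varepsilon^2/2$. Let $M$ be the least power of two such that $M\ge c_1\delta^{-3/2}$ and $N$ is a power of four. Then $M=O(\varepsilon^{-3})$. Fix $\mathsf O$ as in Lemma 4, and label the Pauli operators on $\frac12\log N$ qubits by the $N$ values of $x$. The answer step below halves the message of Server 2 by a form of coherent dense coding [18].

**Protocol 4** (Real pure states with small error).

1. **Selection:** The parties run Protocol 1 with $|\mathcal X|=N$ and $w_{\ell,x}=u_x(v_\ell)/\|u_x(v_\ell)\|$. If $u_x(v_\ell)=0$, a fixed unit vector is used.
2. **Answer:** Server 1 sends $A=X$. Server 2 applies $|x\rangle_{X'}\mapsto|\mathsf P_x\rangle\!\rangle_{BE'}$ and sends $B$.
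3. **Reconstruction:** The user applies $\sum_x|x\rangle\langle x|\otimes\mathsf P_x$ to $A\otimes B$ and then $\mathsf O^\top$ to $A=\mathbb C^D\otimes\mathbb C^M$. The output is the factor $\mathbb C^D$. ∎

The following analysis proves Theorem 4.

**Correctness.** By Lemma 3 and $\mathsf P_x^2=\mathsf I$, the state after the user's controlled operation is
$$\Big(\frac1{\sqrt N}\sum_x|x\rangle_A\,\Gamma|w_{k,x}\rangle\Big)\otimes|\mathsf I\rangle\!\rangle_{BE'} .$$
By (b), the first factor has inner product $g(\mathsf O,v_k)\ge1-\delta$ with the unit vector $\sum_x|x\rangle\,\Gamma|u_x(v_k)\rangle$. Their trace distance is thus at most $\sqrt{2\delta}=\varepsilon$. By (8), the rest of Step 3 maps the latter vector exactly to $|v_k\rangle$. Hence the error is at most $\varepsilon$.

For real pure messages, take $D=d$. For mixed messages, take $D=d^2$ and use Protocol 4 in place of Protocol 2 within Protocol 3. The final step of Protocol 3 does not increase the trace distance.

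**Secrecy.** Both conditions hold exactly, by Section IV-B.

**Communication complexity.** The download is $\frac32\log N=\frac32\log D+O(\log(1/\varepsilon))$ qubits. The prior entanglement is $\log N+\mathsf fM/2=\log D+O(\mathsf f/\varepsilon^3)$ ebits.

## V. Conclusion

We have determined the order of the zero-error download for one-round two-server QPIR in the visible setting with classical queries. For every $\mathsf f\ge2$, it lies between $\frac43\log d-1$ and $4\lceil\log d\rceil$ qubits, and the upper bound is attained by a symmetric protocol for all mixed states. Quantum messages can thus be retrieved exactly at a rate independent of their number, but not at the rate $1$ available for classical messages. With vanishing error, for example $\varepsilon=1/n$ in Theorem 4, the rate $1/3$ is achievable.

Several problems remain open. The exact value of $C_0(\mathsf f)$ is unknown. Theorem 1 relies on exactness and fixed-length answers, so it covers neither vanishing error nor the average cost of protocols repeated until success. Finally, our zero-error protocols use entanglement polynomial in $d$, and we do not know whether this is necessary at constant rate.
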